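# Shannon Capacity and Outage Determine Moment Stabilizability over Fading Channels with an Average Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-th moment stabilization of a controllable and observable discrete-time linear plant over a fading channel with additive Gaussian noise. The expected input power is bounded at every time, and the peak power is unrestricted. For i.i.d. fading, we prove that stabilization is possible if and only if two inequalities hold: the logarithms of the unstable eigenvalue moduli sum to less than the Shannon capacity, and $\Pr(\text{gain}=0)\,\rho(A)^p<1$. The result holds in every dimension, with or without a feedback link, and allows unbounded disturbances with a finite $p$-th moment. The decoder need not know the gain if the gain has a finite moment of some positive order. This replaces the bounds of Xu, Xie and Xiao by an exact condition, and shows that their necessary conditions require a stronger power constraint than the one stated. For fading known to the decoder, we also obtain exact conditions for finite-state Markov fading and for correlated Rayleigh and Rician fading with a spectral density.

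## I. Introduction

A basic question in networked control is how good a channel must be to stabilize an unstable plant. For noiseless digital channels, the answer is the data rate theorem [1]. For noisy channels, it depends on the notion of stability. Shannon capacity governs almost sure stability [2]. Moment stability is governed by the anytime capacity [3], [4], which is usually smaller and hard to compute. For the Gaussian channel without fading, Shannon capacity is also the mean square threshold [5].

Xu, Xie and Xiao [6] considered the channel $r_t=g_ts_t+\nu_t$ with noise variance $\sigma^2$ and the constraint $\mathbb E s_t^2\le P$. They assumed i.i.d. gains known to the decoder, a noise-free plant with measured state, and a perfect feedback link. They proved that mean square stabilization is possible if

$$\sum_{|\lambda_i|\ge1}\ln|\lambda_i|<-\frac12\ln\mathbb E\frac{\sigma^2}{\sigma^2+g_t^2P}.\tag{1}$$

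They stated that (1) is necessary for scalar plants, gave a weaker necessary condition for vector plants, and asked what happens without the link. Adaptive scheduling was later shown to attain that necessary condition in dimension two, and for eigenvalues of equal modulus [7], [8]. Related conditions are known for Markov fading [9] and for power that depends on the current gain [10].

The result closest to ours is older. Sahai and Xu [11] studied on-off fading with erasure probability $\epsilon$, perfect feedback and an average power constraint. They showed that anytime reliability essentially $-\ln\epsilon$ is available at all rates below Shannon capacity. Together with [3], [4], this anticipates our condition in the case of on-off gains known to the decoder, bounded disturbances and a feedback link.

This paper gives the exact condition for general i.i.d. fading, in every dimension and for every moment. It needs no feedback link, which answers the question in [6]. It allows noisy partial measurements, unbounded disturbances and, under a weak moment assumption, unknown gains. Unless $|g_t|$ is constant, the stabilizable region strictly contains even the region declared necessary in [6]. Remark 2 locates the discrepancy and gives a short counterexample. We then treat stationary ergodic fading known to the decoder, with exact conditions for finite-state Markov and Gaussian models.

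The construction uses several known ideas. Spending high power on rare events appears in [11]–[13], and separate treatment of large states in [1], [14]. Signalling by the logarithm of the amplitude is familiar from noncoherent communication [15]. Encoding the current state without channel feedback, and signalling through the plant, come from [3], [4]. We combine them in a scheme whose two ends share no adaptive scale and need not agree on which mode is in use.

Section II states the problem. Section III treats independent fading, and Section IV correlated fading. Section V gives examples, and Section VI concludes.

## II. Problem Formulation and Preliminaries

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{2}$$

where $x_t\in\mathbb R^n$, $(A,B)$ is controllable and $(A,C)$ is observable. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put

$$\rho=\max_i|\lambda_i|,\qquad R_A=\sum_i\max(0,\ln|\lambda_i|).$$

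We assume $\rho\ge1$ and fix $p>0$. The initial state has a density, finite differential entropy and a finite $p$-th moment. Two plant models are considered.

- **Noise-free plant.** Here $w_t=v_t=0$, and stability means $\mathbb E|x_t|^p\to0$.
- **Disturbed plant.** The $w_t$ are i.i.d. with finite differential entropy and finite $p$-th moment, and $\sup_t\mathbb E|v_t|^p<\infty$. Stability means $\sup_t\mathbb E|x_t|^p<\infty$.

The channel is

$$r_t=g_ts_t+\nu_t,\qquad \mathbb E s_t^2\le P\ \text{ for every }t,\tag{3}$$

where $P>0$ and the $\nu_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The decoder observes $o_t=(r_t,z_t)$, where the random vector $z_t$ is side information about the gain. For example, $z_t$ may be $g_t$, a noisy estimate of it, or a constant. The five families $x_0$, $\{w_t\}$, $\{v_t\}$, $\{(g_t,z_t)\}$ and $\{\nu_t\}$ are independent.

Write $y^t=(y_0,\dots,y_t)$, and likewise for other sequences. The decoder applies $u_t=h_t(o^t)$. The encoder sends $s_t=f_t(y^t)$ if there is no feedback link, and $s_t=f_t(y^t,o^{t-1})$ if there is one. The plant is *stabilizable* if some measurable maps $\{f_t\},\{h_t\}$ satisfy (3) and give stability. The setting of [6] is the noise-free plant with $C=I$, $p=2$, Gaussian $x_0$, $z_t=g_t$ and a feedback link.

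We write $H$ for differential entropy and $I$ for mutual information, both in nats.

**Lemma 1.** Let $X$ and $W$ take values in $\mathbb R^m$, and let the entropies below be finite.

(i) $H(X)\le\frac mp\ln\mathbb E|X|^p+K$, where $K$ depends only on $m$ and $p$.

(ii) If $W$ is independent of $(X,O)$, then $e^{2H(X+W|O)/m}\ge e^{2H(X|O)/m}+e^{2H(W)/m}$.

*Proof.* Part (i) is the nonnegativity of relative entropy with respect to the density proportional to $\exp(-|x|^p/\mathbb E|X|^p)$. Without conditioning, (ii) is the entropy power inequality [17]. Apply it for each value of $O$, take logarithms, and average using the convexity of $x\mapsto\ln(e^x+K')$ for $K'>0$. ∎

**Lemma 2.** Let $R>R_A$. For all large $N$, the closed unit ball contains a set $\mathcal N_0$ of at most $e^{RN}$ points such that every $\xi$ in the ball satisfies $|A^N(\xi-\xi')|\le\frac12$ for some $\xi'\in\mathcal N_0$.

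*Proof.* Let $\sigma_i$ be the singular values of $A^N$. The image of the ball lies in a box with sides $2\sigma_i$. This box is covered by at most $\prod_i(1+4\sqrt n\,\sigma_i)$ cubes of diameter $\frac12$. For each cube that meets the image, choose a point of the ball that maps into it. In terms of exterior powers, the number of points is at most

$$(1+4\sqrt n)^n\max_{0\le j\le n}\|(\wedge^jA)^N\|.$$

By the spectral radius formula, its $N$-th root tends to $e^{R_A}$. ∎

## III. Independent Fading

In this section the pairs $(g_t,z_t)$ are i.i.d., and at least one of the following holds.

- **(K)** The gain is known to the decoder, that is, $g_t$ is a function of $z_t$.
- **(U)** $\mathbb E|g_t|^\zeta<\infty$ for some $\zeta>0$.

The outage probability and the Shannon capacity are

$$\epsilon=\Pr(g_0=0),\qquad \mathcal C=\sup_{\mathbb Es^2\le P}I(s;\,g_0s+\nu_0,\,z_0),$$

where $s$ is independent of $(g_0,z_0,\nu_0)$. In case (K), $\mathcal C=\frac12\mathbb E\ln(1+g_0^2P/\sigma^2)$.

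**Theorem 1.** *Let the fading be i.i.d. and satisfy (K) or (U). In either plant model, with or without a feedback link, the plant (2) is stabilizable over the channel (3) if and only if*

$$R_A<\mathcal C\qquad\text{and}\qquad\epsilon\rho^p<1.\tag{4}$$

In particular, if the gain has no atom at zero, the mean square capacity equals the Shannon capacity.

### A. Proof of Necessity

The first inequality compares the entropy created by the plant with the information carried by the channel. The second reflects the fact that no input gets through a zero gain. Suppose that some scheme stabilizes the plant, possibly using the link.

Choose a surjective real $m\times n$ matrix $\Gamma$ with $\Gamma A=A_u\Gamma$, where $A_u$ carries exactly the eigenvalues of modulus at least one. Then $|\det A_u|=e^{R_A}$. Put $H_t=H(\Gamma x_t|o^{t-1})$.

The entropy $H_0$ is finite. To see this, complete $\Gamma$ to an invertible matrix, and use subadditivity of entropy and the upper bound in Lemma 1(i). The same argument applies to $H(\Gamma w_0)$ for the disturbed plant. Also $H_t<\infty$, since $x_t$ is a function of $o^{t-1}$ plus a vector with finite $p$-th moment.

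*1) Communication Update:* The triple $(g_t,z_t,\nu_t)$ is independent of $(x_t,o^{t-1},s_t)$. By data processing,

$$I(\Gamma x_t;o_t|o^{t-1})\le I(x_t,o^{t-1};o_t)\le I(s_t;o_t)\le\mathcal C.\tag{5}$$

*2) Dynamics Update:* Suppose that $\mathcal C\le R_A$. Since $u_t$ is a function of $o^t$, (5) gives

$$H(A_u\Gamma x_t+\Gamma Bu_t\,|\,o^t)\ge H_t-\mathcal C+R_A\ge H_t.$$

For the noise-free plant, this yields $H_t\ge H_0$ for all $t$. For the disturbed plant, Lemma 1(ii) yields

$$e^{2H_{t+1}/m}\ge e^{2H_t/m}+e^{2H(\Gamma w_0)/m},$$

so $H_t\to\infty$. In both cases Lemma 1(i) contradicts stability. Hence $R_A<\mathcal C$.

*3) Runs of Outages:* Put $\pi_t=\Pr(g_1=\dots=g_t=0)$ and $\pi_0=1$. Since $\mathcal C>0$, the gain is not almost surely zero, so $\pi_t\to0$. We show that

$$\pi_t\rho^{pt}\to0.\tag{6}$$

Take a nonzero complex row vector $\psi$ with $\psi A=\lambda\psi$ and $|\lambda|=\rho$. Every nonconstant complex random variable $X$ satisfies $\inf_{a\in\mathbb C}\mathbb E|X-a|^p>0$. Indeed, $\mathbb E|X-X'|^p\le2^{p+1}\mathbb E|X-a|^p$ for an independent copy $X'$.

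Consider the noise-free plant. On the event $g_0=\dots=g_{t-1}=0$, the observations $o^{t-1}$ do not depend on $x_0$. Thus $\psi x_t$ equals $\lambda^t\psi x_0$ plus a function of the channel variables. Therefore $\mathbb E|\psi x_t|^p\ge K\pi_t\rho^{pt}$ for some $K>0$, and (6) follows.

Now consider the disturbed plant. For $0\le j<t$, the events

$$\{g_{t-j-1}\ne0,\ g_{t-j}=\dots=g_{t-1}=0\}$$

are disjoint and have probabilities $\pi_j-\pi_{j+1}$. On the $j$-th event, $o^{t-1}$ does not depend on $w_{t-j-1}$. Hence $\psi x_t$ equals $\lambda^j\psi w_{t-j-1}$ plus a function of variables independent of $w_{t-j-1}$. It follows that

$$\mathbb E|\psi x_t|^p\ge K\sum_{j<t}(\pi_j-\pi_{j+1})\rho^{pj}$$

for some $K>0$. The series therefore converges. Its tail from $j=t$ is at least $\pi_t\rho^{pt}$, which gives (6).

Since $\pi_t=\epsilon^t$, we obtain $\epsilon\rho^p<1$. ∎

### B. Proof of Sufficiency

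The encoder periodically describes the current state, and the controller cancels the described value. A small state is sent with a code of rate below capacity and power below $P$. A large state is sent with a high power code that is far more reliable. The power of the second code grows very slowly with the state, and the code is rarely used, so its average cost is negligible.

Assume (4). We construct a scheme without a link that achieves $\sup_t\mathbb E|x_t|^p<\infty$ in both plant models. This suffices for the noise-free plant as well. Indeed, (4) still holds for $\kappa A$ with some $\kappa>1$, and $(\kappa^tx_t,\kappa^tu_t,\kappa^ty_t)$ obeys the noise-free plant $(\kappa A,\kappa B,C)$. A bounded moment for that plant gives $\mathbb E|x_t|^p=O(\kappa^{-pt})$.

*1) Choice of Constants:* There is a finitely valued input $c$ with

$$\mathbb Ec^2<P,\qquad I_0:=I(c;\,g_0c+\nu_0,\,z_0)>R_A.$$

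To obtain it, start from an admissible input whose mutual information exceeds $R_A$. Shrink it slightly and round it towards zero on a large, fine, finite grid. The information stays above $R_A$, because mutual information is lower semicontinuous under weak convergence of joint laws [18]. Fix $P',R,R'$ and $S\ge1$ with

$$\mathbb Ec^2<P'<P,\qquad R_A<R<R'<I_0,\qquad |c|\le S.$$

For $\tau\in(0,1)$, define

$$a_t=\mathbf 1\{|g_t|\ge\tau\},\qquad \epsilon(\tau)=\limsup_{t\to\infty}\big(\mathbb E\,\tau^{a_1+\dots+a_t}\big)^{1/t}.\tag{7}$$

Here $\epsilon(\tau)=\mathbb E\tau^{a_0}$, which tends to $\epsilon$ as $\tau\to0$. We can therefore fix $\tau$, $\beta$, $\delta\in(0,\frac13)$ and $\omega$ with

$$\epsilon(\tau)<\beta,\qquad\beta\rho^p\tau^{-3\delta}<\omega<1.\tag{8}$$

Put $\Theta=(e^{2p}/\tau)^{1/\delta}$, and fix an integer $q$ with $q^\delta\ge2(3e\tau^{-1/p})^n$.

Three further constants will be chosen large, in this order: an amplitude ratio $M\ge4$, a block length $T$, and a state scale $L$.

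*2) Encoder/Decoder Design:* Time is divided into frames of length $N=T+2n+J$. A frame consists of $n$ observation steps, $J$ idle steps, $T$ transmission steps and $n$ actuation steps. In this section $J=0$. The channel input is zero outside transmission, and the control is zero outside actuation.

By observability, the first $n$ measurements of frame $k$ give the encoder a linear estimate of $x_{kN}$ whose error is a linear function of the disturbances in those steps. Write this estimate as $L\xi_k$. After transmission, the decoder forms an estimate $\hat\xi_k$. By controllability, it can choose the actuation inputs so that the inputs of the frame contribute $-LA^N\hat\xi_k$ to $x_{(k+1)N}$. Then

$$\xi_{k+1}=A^N(\xi_k-\hat\xi_k)+D_k/L,\tag{9}$$

where $D_k$ is a fixed linear function of the disturbances in frames $k$ and $k+1$. It does not depend on $L$ or on the codes.

*Small states.* If $|\xi_k|\le1$, the encoder selects a point of the set $\mathcal N_0$ of Lemma 2 that approximates $\xi_k$ as stated there. It sends this point with a low power code, specified in Lemma 5, whose inputs satisfy $|s_t|\le S$. In this case we set $\ell=0$ and $j_t=0$.

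*Large states.* The unit ball contains a $\tau^{T/p}e^{-T}$-net $\mathcal N_1$ with at most $(3e\tau^{-1/p})^{nT}$ points. A word in $\{1,\dots,q\}^T$ agrees in more than $\delta T$ positions with at most $2^Tq^{(1-\delta)T}$ words. Greedy selection thus gives at least $(q^\delta/2)^T\ge|\mathcal N_1|$ words, any two of which agree in at most $\delta T$ positions. Assign a different one to each $\xi'\in\mathcal N_1$.

For $\ell\ge1$, add $(\ell-1)q$ to every letter of the word of $\xi'$. The result is a *high power word of level* $\ell$, and it represents the point $e^{\ell T}\xi'$. Different levels use disjoint letters, so any two high power words agree in at most $\delta T$ positions.

If $|\xi_k|>1$, define $\ell\ge1$ by $e^{(\ell-1)T}<|\xi_k|\le e^{\ell T}$. The encoder selects a word $(j_t)$ of level $\ell$ whose point is within $\tau^{T/p}e^{(\ell-1)T}\le\tau^{T/p}|\xi_k|$ of $\xi_k$. It sends $s_t=M^{j_t}$. Since $j_t\le q\ell$,

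$$s_t^2\le M^{2q}|\xi_k|^{p\theta/T},\qquad\theta:=\frac{2q\ln M}{p}.\tag{10}$$

*Decoder.* For $x\ge0$, let $\operatorname{lev}(x)$ be the number of integers $i\ge1$ with $x\ge M^{i-1/2}$. The decoder computes letters $\hat j_t$ as follows. The accompanying variables $b_t$ are used only in the analysis, and are defined for all $t$.

In case (K),

$$\hat j_t=\begin{cases}\operatorname{lev}(|r_t/g_t|),&|g_t|\ge\tau,\\0,&|g_t|<\tau,\end{cases}\qquad b_t=\operatorname{lev}(S+|\nu_t|/\tau).$$

Otherwise (U) holds, and

$$\hat j_t=\operatorname{lev}(|r_t|),\qquad b_t=\operatorname{lev}(S|g_t|+|\nu_t|)+\mathbf 1\{0<|g_t|<2M^{-1/2}\}.$$

A high power word is a *candidate* if it agrees with $(\hat j_t)$ in at least $2\delta T$ positions. If a candidate exists, $\hat\xi_k$ is the point of the first one in a fixed ordering. Otherwise $\hat\xi_k$ is the output of the low power decoder, which always lies in $\mathcal N_0$.

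*3) Analysis of the Codes:* We first bound the errors in single letters, and then the error of a frame.

**Lemma 3.** At every transmission step, the following hold.

(a) $\hat j_t\le j_t+b_t$.

(b) If $b_t=0$, then $\hat j_t\in\{0,j_t\}$. If also $a_t=1$, then $\hat j_t=j_t$.

Moreover, for large $M$ we have $\mathbb Eb_0<\delta$, and there is $K_0\ge1$ with

$$\mathbb E\prod_{i=1}^t\tau^{a_i}\Theta^{b_i}\le K_0\beta^t\quad\text{for all }t\ge0.\tag{11}$$

*Proof.* Part (a) follows from $|s_t|\le SM^{j_t}$ and $\operatorname{lev}(M^jx)\le j+\operatorname{lev}(x)$. It implies (b) when $j_t=0$.

Let $j=j_t\ge1$ and $b_t=0$. In case (K), $a_t=0$ gives $\hat j_t=0$, while $a_t=1$ gives

$$|r_t/g_t|\ge M^j-M^{1/2}\ge M^{j-1/2}.$$

In case (U), $g_t=0$ gives $|r_t|<M^{1/2}$ and so $\hat j_t=0$, while $g_t\neq0$ gives

$$|r_t|\ge2M^{j-1/2}-M^{1/2}\ge M^{j-1/2}.$$

Together with (a), this proves (b).

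As $M\to\infty$, $b_0\to0$ pointwise. We also have $\Theta^{\operatorname{lev}(x)}\le\max(1,x)^{2\ln\Theta/\ln M}$, and the argument of $\operatorname{lev}$ in $b_0$ has a finite moment of positive order. Dominated convergence gives $\mathbb E\Theta^{b_0}\to1$, and hence $\mathbb Eb_0\to0$.

In case (K), the $b_t$ are i.i.d. and independent of the fading. The left side of (11) then equals $(\mathbb E\Theta^{b_0})^t\,\mathbb E\tau^{a_1+\dots+a_t}$. In case (U), it equals $(\mathbb E\tau^{a_0}\Theta^{b_0})^t\le(\epsilon(\tau)+\mathbb E\Theta^{b_0}-1)^t$. In both cases (11) follows from $\epsilon(\tau)<\beta$. ∎

Fix such an $M$. The constants $K_0$ and $\theta$ do not depend on $T$ or $L$. Let $\bar a_k$ and $\bar b_k$ be the sums of $a_t$ and $b_t$ over the transmission steps of frame $k$, and put

$$Z_k=4^p\|A^N\|^p\,\tau^{\bar a_k-3\delta T}\,\Theta^{\bar b_k}.$$

This variable depends only on the gains and the channel noise.

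**Lemma 4.** If $\bar b_k<\delta T$, then no word other than a transmitted high power word is a candidate. Moreover, on every sample path,

$$\big(2\|A^N\|\,|\xi_k-\hat\xi_k|\big)^p\le\begin{cases}Z_k|\xi_k|^p,&|\xi_k|>1,\\ \tau^{-T}Z_k,&|\xi_k|\le1.\end{cases}\tag{12}$$

*Proof.* We omit the index $k$. If $\bar b<\delta T$, a candidate agrees with $(\hat j_t)$ in more than $\delta T$ positions where $b_t=0$. Its letters are positive, so by Lemma 3(b) it agrees with $(j_t)$ in those positions. This is impossible if $\ell=0$, and identifies it as the transmitted word if $\ell\ge1$.

Suppose that a candidate has level $\ell+i$ with $i\ge1$. Its letters are at least $q\ell+i\ge j_t+i$, so Lemma 3(a) gives $\bar b\ge2\delta Ti$. Consequently, whichever decoder supplies the output, $|\hat\xi|\le e^{\ell T+\bar b/\delta}$ and

$$|\xi-\hat\xi|\le2e^{\ell T+\bar b/\delta}.\tag{13}$$

For $\ell=0$, this proves (12), because $e^{p/\delta}\le\Theta$ and $\tau^{\bar a-3\delta T}\ge\tau^T$.

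For $\ell\ge1$, we must show that $|\xi-\hat\xi|^p\le2^p\tau^{\bar a-3\delta T}\Theta^{\bar b}|\xi|^p$. There are three cases.

- Let $\bar b<\delta T$ and $\bar a\ge3\delta T$. By Lemma 3(b), the transmitted word is a candidate, and it is the only one. Hence $|\xi-\hat\xi|^p\le\tau^T|\xi|^p$, which suffices.
- Let $\bar b<\delta T$ and $\bar a<3\delta T$. The output is either the transmitted point or a point of the unit ball. Hence $|\xi-\hat\xi|\le2|\xi|$, while $\tau^{\bar a-3\delta T}\ge1$.
- Let $\bar b\ge\delta T$. By (13), $|\xi-\hat\xi|\le2e^{T+\bar b/\delta}|\xi|\le2e^{2\bar b/\delta}|\xi|$. On the other hand, $\tau^{\bar a-3\delta T}\Theta^{\bar b}\ge\tau^{\bar b/\delta}\Theta^{\bar b}=e^{2p\bar b/\delta}$. ∎

The low power code must meet the power bound at each step, although its messages are far from uniform. We handle this by splitting each message into many labels.

**Lemma 5.** There is a sequence $\gamma_T\to0$ with the following property. For all large $T$ and every $L$, deterministic low power codes with inputs bounded by $S$ can be chosen so that, in every frame $k$ and at every transmission step $t$,

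$$\mathbb E\big[s_t^2\mathbf 1\{|\xi_k|\le1\}\big]\le P'+\gamma_T,$$

$$\Pr(|\xi_k|\le1\text{ and the low power decoder errs})\le\gamma_T.$$

*Proof.* Some coordinate of $y_0$ has no atoms, because $C\ne0$ and $x_0$ has a density and is independent of $v_0$. Hence there is a function $U$ of $y_0$ that is uniform on $T^2$ values.

We choose the codes frame by frame. Once the earlier codes are fixed, $\xi_k$ is a well-defined random variable. Its *label* is the pair consisting of the selected point of $\mathcal N_0$ and $U$. If $|\xi_k|>1$, we use a fixed point of $\mathcal N_0$ in the label. There are at most $T^2e^{RN}$ labels, and each has probability at most $T^{-2}$. It suffices to bound the power and the error when the codeword of the label is always sent.

Draw a word $(c_t)$ for each label, with i.i.d. letters distributed as $c$, independently of everything else. Let $\imath(c;o)=\ln(dP_{o|c}/dP_o)$ be the information density. The decoder outputs the point of the first label with $\sum_t\imath(c_t;o_t)>R'T$, or a fixed point of $\mathcal N_0$ if there is none.

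The transmitted word is i.i.d. and independent of the channel variables. By the law of large numbers, it passes the test with probability tending to one. Any other word is independent of the output and satisfies $\mathbb E\exp\sum_t\imath(c_t;o_t)=1$. It therefore passes with probability at most $e^{-R'T}$. Since $T^2e^{RN-R'T}\to0$, the mean error probability is at most some positive $\eta_T\to0$, which does not depend on $k$ or $L$. With probability at least $\frac12$, the codebook has error probability at most $2\eta_T$.

The power of a codebook at step $t$ is

$$\sum_{\text{labels }i}\Pr(i)\,c_t(i)^2.$$

Over the random codebook, this sum has mean $\mathbb Ec^2<P'$ and variance at most $S^4/T^2$. By Chebyshev's inequality and a union bound, all $T$ powers are at most $P'$ with probability $1-O(1/T)$. For large $T$, some codebook has both properties. ∎

*4) Stability and Power:* Put $Z_{j,k}=Z_j\cdots Z_{k-1}$ and $Z_{k,k}=1$. We have

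$$Z_k\le4^p\|A^N\|^p\tau^{-3\delta T-(N-T)}\prod_{t=kN}^{(k+1)N-1}\tau^{a_t}\Theta^{b_t}.$$

Here $N-T$ is constant and $\|A^N\|^{1/T}\to\rho$. By stationarity, (8) and (11) give, for all large $T$,

$$\mathbb EZ_{j,k}\le K_0\,\omega^{(k-j)T}\quad\text{for all }j\le k.\tag{14}$$

Let $F_k$ be the event that $|\xi_k|\le1$ and $|A^N(\xi_k-\hat\xi_k)|>\frac12$. By Lemmas 2, 4 and 5,

$$\Pr(F_k)\le\gamma_T':=\gamma_T+\Pr(\bar b_0\ge\delta T).$$

The $b_t$ are i.i.d. with mean below $\delta$, so $\gamma'_T\to0$.

Define

$$\chi_k=|\xi_k|^p\mathbf 1\{|\xi_k|>1\},\qquad\phi_0=|\xi_0|^p,\qquad\phi_{k+1}=|2D_k/L|^p.$$

The sequence $\{\phi_k\}$ is independent of $\{Z_k\}$. For fixed $T$, the number $\bar\phi=\sup_k\mathbb E\phi_k$ is finite and tends to zero as $L\to\infty$.

By (9),

$$|\xi_{k+1}|^p\le\max\big\{|2A^N(\xi_k-\hat\xi_k)|^p,\ \phi_{k+1}\big\}.$$

If $|\xi_k|\le1$ and $F_k$ does not occur, the first entry is at most one, so $\chi_{k+1}\le\phi_{k+1}$. In the other cases we use (12). Altogether,

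$$\chi_{k+1}\le Z_k\big(\chi_k+\tau^{-T}\mathbf 1_{F_k}\big)+\phi_{k+1},$$

and iteration gives

$$\chi_k\le\sum_{j=0}^k\big(\phi_j+\tau^{-T}\mathbf 1_{F_j}\big)Z_{j,k}.\tag{15}$$

By (14) and (15), both $\mathbb E\chi_k$ and $\mathbb E Z_k\chi_k$ are at most $K_0(\bar\phi+\tau^{-T})/(1-\omega^T)$. Hence $\xi_k$ has a bounded $p$-th moment, and by (12) so does $\hat\xi_k$. Each state and control in frame $k$ is a fixed linear function of $\xi_k$, $\hat\xi_k$ and the disturbances of that frame. Thus $\sup_t\mathbb E|x_t|^p<\infty$.

It remains to verify (3). Put $\alpha=\theta/T$, and take $T$ large enough that $\alpha\le\frac12$ and $\gamma_T'\le1$. The inequalities of Jensen and Hölder give

$$\mathbb E(\phi_jZ_{j,k})^\alpha\le\bar\phi^\alpha(\mathbb EZ_{j,k})^\alpha,\qquad\mathbb E\big[\mathbf 1_{F_j}Z_{j,k}^\alpha\big]\le\sqrt{\gamma_T'}\,(\mathbb EZ_{j,k})^\alpha.$$

Raise (15) to the power $\alpha$ and use the subadditivity of $x\mapsto x^\alpha$. With (10), (14) and Lemma 5, this gives, at every transmission step of frame $k$,

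$$\mathbb Es_t^2\le P'+\gamma_T+M^{2q}\,\mathbb E\chi_k^\alpha\le P'+\gamma_T+\frac{M^{2q}K_0}{1-\omega^\theta}\Big(\tau^{-\theta}\sqrt{\gamma_T'}+\bar\phi^{\alpha}\Big).$$

The constants $M,q,K_0,\omega,\tau,\theta$ do not depend on $T$ or $L$. Choosing first $T$ and then $L$ large makes the right side smaller than $P$. This proves Theorem 1. ∎

**Remark 1.** In the setting of [6], all eigenvalues are unstable. Put $X=\sigma^2/(\sigma^2+g_0^2P)$. The necessary conditions stated there include $R_A<-\frac n2\ln\mathbb EX^{1/n}$, and $\rho^2\,\mathbb EX^{1/v}<1$ with $v=1$ or $2$. They imply (4), by Jensen's inequality and because $\mathbb EX^{1/v}\ge\epsilon$.

If $|g_0|$ is not constant, both comparisons are strict. A plant whose eigenvalues all have modulus $(\mathbb EX^{1/n})^{-1/2}$ then satisfies (4) and violates those conditions.

**Remark 2.** Step (g) of the necessity proof in [6] bounds the mutual information by $\frac12\ln(1+g_t^2P/\sigma^2)$ for each channel history. That step is valid under the constraint $\mathbb E[s_t^2|o^{t-1}]\le P$, but it does not follow from $\mathbb Es_t^2\le P$. The following example shows the difference without using Theorem 1.

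Let $x_{t+1}=\lambda x_t+u_t$ with centered Gaussian $x_0$. Let $P=\sigma^2=1$, and let $g_t$ be uniform on $\{0,1\}$. Using the link, set

$$s_t=\sqrt{P_t/V_t}\,x_t,\qquad u_t=-\lambda\,\mathbb E[x_t|o^t],$$

where $V_t$ is the variance of $x_t$ given $o^{t-1}$. The state is conditionally centered Gaussian, and $V_{t+1}=\lambda^2V_t/(1+g_tP_t)$.

At even times take $P_t=1$. At odd times take $P_t=\frac43$ if $g_{t-1}=0$, and $P_t=\frac23$ otherwise. Then $\mathbb Es_t^2=1$ for all $t$, and

$$\mathbb EV_{2k+2}=\frac{\lambda^4}4\Big(1+\frac37+\frac12+\frac3{10}\Big)\mathbb EV_{2k}=\frac{39}{70}\lambda^4\,\mathbb EV_{2k}.$$

Condition (1) requires $\lambda^2<\frac43$. Yet at $\lambda^2=\frac43$ the factor above is $\frac{104}{105}$, so the loop is mean square stable.

## IV. Correlated Fading

When the fading has memory, past gains help to allocate power, so it matters how soon the encoder can learn them. Without a link, it can learn them only through the plant.

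Let $\{z_t\}_{t\in\mathbb Z}$ be stationary and ergodic, and let $g_t=g(z_t)$. The decoder observes $z_t$ from time zero on. With a feedback link, put $d=1$. Without one, put

$$d=\min\{j\ge1:CA^{j-1}B\ne0\}.$$

This is finite by controllability and observability, and equals one plus the intrinsic delay of [4]. Define

$$\mathcal C_d=\sup_\Pi\ \tfrac12\,\mathbb E\ln(1+g_0^2\Pi/\sigma^2),$$

where $\Pi\ge0$ ranges over the functions of $(z_t)_{t\le-d}$ with $\mathbb E\Pi\le P$. For Markov fading, this is the Shannon capacity with delayed state feedback [16]. Recall $\epsilon(\tau)$ from (7) and $\pi_t=\Pr(g_1=\dots=g_t=0)$, and put $\epsilon^*=\inf_{0<\tau<1}\epsilon(\tau)$.

**Theorem 2.** *Let the fading be stationary, ergodic and known to the decoder, and consider either plant model.*

*(a) The plant is stabilizable if $R_A<\mathcal C_d$ and $\epsilon^*\rho^p<1$. It is stabilizable only if $R_A<\mathcal C_d$ and $\pi_t\rho^{pt}\to0$.*

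*(b) Let $\{z_t\}$ be an irreducible finite-state Markov chain. Let $\rho_0$ be the spectral radius of its transition matrix restricted to the states with zero gain, with $\rho_0=0$ if there are none. The plant is stabilizable if and only if*

$$R_A<\mathcal C_d\quad\text{and}\quad\rho_0\,\rho^p<1.$$

*(c) Let $\{z_t\}$ be a Gaussian vector process with any mean and a spectral density that is not almost everywhere zero, and let $g_t=|z_t|$. For every $p>0$, the plant is stabilizable if and only if $R_A<\mathcal C_d$.*

*Proof.* **Necessity in (a).** The pair $(x_t,r^{t-1})$ is a function of $z^{t-1}$ and of variables independent of the fading. Hence $I(\Gamma x_t;z_t|o^{t-1})=0$.

Similarly, $s_t$ depends on the fading only through $z^{t-d}$. Without a link, this holds because the inputs after time $t-d$ do not affect $y^t$. Therefore $\mathbb E[s_t^2|z^t]$ is a function of $z^{t-d}$, and its mean is at most $P$. The Gaussian capacity bound, applied for each value of $z^t$, gives

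$$I(\Gamma x_t;o_t|o^{t-1})\le I(s_t;r_t|z^t)\le\tfrac12\,\mathbb E\ln\Big(1+\frac{g_t^2\,\mathbb E[s_t^2|z^t]}{\sigma^2}\Big)\le\mathcal C_d.$$

This replaces (5). The rest of Section III-A, up to (6), uses only stationarity and $\pi_t\to0$. The latter follows from ergodicity, since $\mathcal C_d>0$ forces $\Pr(g_0\ne0)>0$.

**Sufficiency in (a).** The assumption $\epsilon^*\rho^p<1$ permits the choice (8). The proofs of Lemma 3 in case (K), of Lemma 4, and of step 4 use no independence among the gains. Scaling the plant by $\kappa$ does not change $d$. It therefore remains to establish Lemma 5 while preserving (9).

There are an integer $J\ge d$, a finitely valued function $\Pi_0\ge0$ of $(z_{-J},\dots,z_{-d})$, and an independent finitely valued $c$, such that

$$\mathbb E\Pi_0<P,\qquad\mathbb Ec^2\le1,\qquad I_0:=I\big(c;\ g_0\sqrt{\Pi_0}\,c+\nu_0,\ g_0\sqrt{\Pi_0}\big)>R_A.$$

To see this, start with a standard Gaussian $c$ and an allocation $\Pi$ whose value exceeds $R_A$. By martingale convergence, $\mathbb E[\Pi|z_{-J},\dots,z_{-d}]\to\Pi$ almost surely. Shrink and round this variable and $c$, and use lower semicontinuity as before.

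Fix $P'\in(\mathbb E\Pi_0,P)$, $R_A<R<R'<I_0$, and $S\ge1$ with $S^2\ge\max\Pi_0\cdot\max c^2$. Use this $J$ in the frame structure. Let $\Pi_t$ be the time shift of $\Pi_0$. At a transmission step $t$, the decoder has known $\Pi_t$ since time $t-d$.

Suppose first that the encoder also knows $\Pi_t$, as it does with a link. For small states it sends $s_t=\sqrt{\Pi_t}\,c_t$. We repeat the proof of Lemma 5, treating $(r_t,g_t\sqrt{\Pi_t})$ as the channel output.

The label may now be correlated with the fading. However, the random codebook is independent of both, so the transmitted word is still i.i.d. and independent of the channel variables. Its information densities form a stationary ergodic sequence with finite mean $I_0$, and the ergodic theorem replaces the law of large numbers. For any other word, $\exp\sum_t\imath$ has conditional mean one given the output, so the bound $e^{-R'T}$ is unchanged. The power of a codebook at step $t$ is

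$$\sum_{\text{labels }i}\mathbb E\big[\Pi_t\mathbf 1\{\text{label}=i\}\big]\,c_t(i)^2.$$

Its mean is at most $\mathbb E\Pi_0<P'$, and its variance is at most $S^4/T^2$. Thus Lemma 5 holds.

Without a link, the controller signals $\Pi_t$ through the plant. Choose $\bar u$ with $CA^{d-1}B\bar u\ne0$. For each transmission step $t$, the controller applies

$$u_{t-d}=\Delta\,\Pi_t\,\bar u,$$

where $\Delta>0$ is a constant. Since $J\ge d$, these inputs fall after observation and before actuation. The controller cancels their known effect on $x_{(k+1)N}$ during actuation. So (9) is unchanged, and the states and controls inside a frame change only by bounded terms.

At a transmission step $t$ of frame $k$, the encoder computes

$$y_t-CA^{t-kN}L\xi_k=\Delta\Pi_t\,CA^{d-1}B\bar u+\sum_{i=kN}^{t-d-1}CA^{t-1-i}Bu_i+\tilde v_t.$$

Here $\tilde v_t$ is a linear function of the disturbances of the frame, and does not depend on $\Delta$ or $L$. The encoder subtracts the sum, evaluated from its earlier decisions in this frame. It then selects the possible value of $\Pi_t$ that best fits the remainder.

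By induction on $t$, all $T$ decisions are correct if every $|\tilde v_t|$ is below a fixed positive multiple of $\Delta$. For each $T$, Markov's inequality gives a $\Delta$ for which this has probability at least $1-1/T$, uniformly in $k$ and $L$.

The encoder uses its decisions in place of $\Pi_t$. Its low power inputs are always bounded by $S$. Compared with exact knowledge of $\Pi_t$ in this frame, the error probability rises by at most $1/T$ and the power by at most $S^2/T$. Both increases can be absorbed in $\gamma_T$, which proves (a).

**Part (b).** Let $Q$ be the transition matrix, $Q_0$ its restriction to the states with zero gain, and $\mu$ the stationary row vector. Let $\Lambda_\tau$ be diagonal, with entry $1$ at the states with zero gain and $\tau$ elsewhere. For small $\tau$,

$$\mathbb E\tau^{a_1+\dots+a_t}=\mu(Q\Lambda_\tau)^t\mathbf 1.$$

Hence $\epsilon(\tau)$ is at most the spectral radius of $Q\Lambda_\tau$, which tends to $\rho_0$ as $\tau\to0$. Thus $\epsilon^*\le\rho_0$. If $\rho_0>0$, we also have

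$$\pi_t\ge(\min_i\mu_i)\,\mathbf 1'Q_0^{t-1}\mathbf 1\ge(\min_i\mu_i)\,\rho_0^{t-1}.$$

So $\pi_t\rho^{pt}\to0$ forces $\rho_0\rho^p<1$, and (b) follows from (a).

**Part (c).** The covariances tend to zero by the Riemann–Lebesgue lemma, so the Gaussian process is ergodic. By (a), it suffices to prove $\epsilon^*=0$.

Choose a coordinate $X_t$ of $z_t$ whose spectral density $f$ is not almost everywhere zero. The covariance matrix $\Sigma$ of $(X_1,\dots,X_t)$ dominates the Toeplitz matrix with symbol $\min(f,1)$. Szegő's theorem [19] states that the empirical eigenvalue distributions of Toeplitz matrices with a bounded real symbol converge to the distribution of the symbol. Hence there is $\eta>0$ such that, for large $t$, at least $2\eta t$ eigenvalues of $\Sigma$ exceed $\eta$.

Let $\mathcal I\subset\{1,\dots,t\}$ have at least $(1-\eta)t$ elements. By interlacing, at least $\eta t$ eigenvalues of the principal submatrix $\Sigma_{\mathcal I}$ exceed $\eta$. Therefore

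$$\begin{aligned}\Pr(|X_i|<\tau\text{ for all }i\in\mathcal I)&\le e^{t/2}\,\mathbb E\exp\Big(-\frac{|X_{\mathcal I}|^2}{2\tau^2}\Big)\\&\le e^{t/2}\det(I+\Sigma_{\mathcal I}/\tau^2)^{-1/2}\\&\le e^{t/2}(1+\eta/\tau^2)^{-\eta t/2}.\end{aligned}$$

If $a_1+\dots+a_t\le\eta t$, this event occurs for one of at most $2^t$ such sets $\mathcal I$. It follows that

$$\epsilon(\tau)\le\max\big\{\tau^\eta,\ 2e^{1/2}(1+\eta/\tau^2)^{-\eta/2}\big\},$$

which tends to zero with $\tau$. ∎

## V. Numerical Illustrations

Throughout this section, $p=2$, $\sigma^2=1$, and the decoder knows the gain.

### A. Scalar Systems

Consider i.i.d. Rayleigh fading with $\mathbb Eg_t^2=1$, and put

$$\varphi=\mathbb E\ln(1+Pg_t^2)=e^{1/P}\int_{1/P}^\infty\frac{e^{-x}}x\,dx.$$

Condition (1) reads $\lambda^2<P/\varphi$. The exact condition (4) reads $\lambda^2<e^\varphi$.

| $P$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
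| Bound on $\lambda^2$ from (1) | 1.68 | 4.96 | 24.5 | 158 |
| Exact bound on $\lambda^2$ | 1.82 | 7.50 | 59.1 | 566 |

Since $\varphi=\ln P+O(1)$, the ratio of the two bounds is unbounded as $P\to\infty$.

### B. Vector Systems

The two-dimensional example in [6] has $P=1$ and i.i.d. gains in $\{0,1\}$ with $\epsilon=0.8$. The sufficient condition there bounds $\log_2|\lambda_1|+\log_2|\lambda_2|$ by $0.076$. The stated necessary condition, attained in [7], bounds the sum by $0.087$ and each term by $0.076$. Theorem 1 gives the exact region

$$\log_2|\lambda_1|+\log_2|\lambda_2|<0.1.$$

The outage condition holds automatically in this region, since $0.8\cdot2^{0.2}<1$.

To see the effect of memory, let $P=1$, and let $g_t\in\{0,1\}$ be a symmetric Markov chain that keeps its state with probability $\frac34$. By the Markov property and concavity, it suffices to let $\Pi$ depend on $g_{-d}$. Optimizing its two values gives

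$$\mathcal C_d=\tfrac14\Big(2-H_2\big(\tfrac{1+2^{-d}}2\big)\Big)\ \text{bits},$$

where $H_2$ is the binary entropy function. Thus $\mathcal C_1\approx0.297$ bits and $\mathcal C_2\approx0.261$ bits. Take

$$A=\begin{bmatrix}1.1&1\\0&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Then $R_A\approx0.275$ bits and $\rho_0\rho^2=0.9075<1$. The sensor $C=[1\ \ 1]$ has $d=1$, so the plant is stabilizable without a link. The sensor $C=[1\ \ 0]$ has $d=2$ when there is no link, so with this sensor the plant is stabilizable with a link and not without one.

## VI. Conclusion

Under a constraint on expected power, two quantities decide moment stabilizability over i.i.d. fading that satisfies (K) or (U): the Shannon capacity and the probability of a zero gain. A feedback link does not change the condition. For finite-state Markov and Gaussian fading known to the decoder, the condition has the same form, and the link matters only through the delay in the capacity $\mathcal C_d$.

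The scheme uses unbounded peak power and long, time-varying codes obtained by random selection. It establishes the threshold but does not give small state moments. For general stationary ergodic fading, the two outage conditions in Theorem 2(a) may differ, and we have not determined the exact condition there.

## References

[1] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[2] A. S. Matveev and A. V. Savkin, "An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels," *SIAM J. Control Optim.*, vol. 46, 2007.

[3] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: Vector systems," arXiv:cs/0610146.

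[5] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[6] L. Xu, L. Xie, and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," *Proc. IEEE Conf. Decision and Control*, 2015, arXiv:1509.04784.

[7] L. Xu, Y. Mo, and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999.

[8] L. Xu, Y. Mo, L. Xie, and N. Xiao, "Mean square stabilization of linear discrete-time systems over power-constrained fading channels," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] L. Xu, L. Xie, and N. Xiao, "Mean square stabilization over Gaussian finite-state Markov channels," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[10] L. Su, V. Gupta, and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024.

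[11] A. Sahai and Q. Xu, "The anytime reliability of the AWGN+erasure channel with feedback," *Proc. Allerton Conf. Communication, Control, and Computing*, 2004.

[12] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] R. Mirghaderi, A. Goldsmith, and T. Weissman, "Achievable error exponents in the Gaussian channel with rate-limited feedback," arXiv:1007.1986.

[14] S. Yüksel, "Characterization of information channels for asymptotic mean stationarity and stochastic stability of non-stationary/unstable linear systems," arXiv:1201.5360.

[15] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

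[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[19] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.
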